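# NEAR-OPTIMAL COUPLED KRONECKER FACTORING IN ONE PASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coupled Kronecker preconditioners aim at the Kronecker product closest to full-matrix Adagrad in LogDet divergence. The full matrix is too large to store, so they solve a greedy local problem after each gradient. We ask whether the *global* problem can be solved in the same order of memory. The greedy updates can miss its optimum by an arbitrary amount after two gradients. In contrast, we show that a constant number of random linear combinations of the gradients is enough. For any fixed sequence of $n\times n$ gradients, $O(\varepsilon^{-2}\log^2(2/\varepsilon))$ such sketches yield a Kronecker product with expected per-coordinate divergence at most $(1+\varepsilon)\,\mathrm{OPT}+\varepsilon$. The count is *independent of the dimension, the horizon and the condition number*, and no Kronecker structure is assumed. We also prove that no method using $k$ such sketches beats the factor $1+1/(3\sqrt k)$, so the rate is optimal up to the logarithm. For a constant additive error, the logarithm disappears.

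## 1 INTRODUCTION

Full-matrix Adagrad (Duchi et al., 2011) builds its preconditioner from $H_T=\zeta I+\sum_{t\le T}g_tg_t^\top$, where $\zeta>0$ and $g_t$ is the vectorization of a gradient $G_t\in\mathbb R^{m\times n}$. Shampoo (Gupta et al., 2018) replaces this matrix by a Kronecker product $L\otimes R$, which takes $O(m^2+n^2)$ memory. Coupled methods choose the two factors jointly, with the LogDet divergence as the measure of fit (Lin et al., 2025; Anonymous, 2027).

Anonymous (2027) avoids storing $H_T$ by fitting $L_t\otimes R_t$ to $L_{t-1}\otimes R_{t-1}+g_tg_t^\top$ at each step. Their gap theorem bounds the final error by a sum of local errors. It does not compare the result with the best Kronecker approximation of $H_T$. This leaves two questions: a) does greedy fitting come close to that optimum, and b) if not, can another one-pass method do so in $O(m^2+n^2)$ memory?

The answers are no and yes. The difficulty is that the optimal left factor depends on all gradients whitened by the *final* right factor, which is unknown when they arrive. We postpone the whitening by storing Gaussian combinations of the gradients. This turns the task into a statistical one. We must fit $m^2+n^2$ parameters from very few samples of an arbitrary Gaussian, under a loss that one underestimated direction can make arbitrarily large. Our contributions are:

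- We give a **relative-error guarantee in one pass**, with memory $O(m^2+n^2)$ at any fixed accuracy and no dependence on conditioning (Theorem 3.2). Equivalently, the matrix normal model can be learned under arbitrary Gaussian misspecification from a constant number of square samples.
- We prove a **matching lower bound** on the number of Gaussian sketches (Theorem 3.6).
- We prove an **influence bound from the Loewner order**: the total influence of the samples on the fit is controlled by its response to one scalar parameter (Lemma 3.5).
- We show that **one coupled update repairs underestimated directions**, at a cost that can be bounded by Gaussian integration by parts (Lemma 3.3).

### 1.1 PRELIMINARIES

**LogDet divergence.** Put $N=mn$. For positive definite $N\times N$ matrices, define

$$\mathrm D_{\ell d}(H,K)=\operatorname{tr}(HK^{-1})-\log\det(HK^{-1})-N,\qquad \Delta(H)=\frac1N\min_{L,R\succ0}\mathrm D_{\ell d}(H,L\otimes R).$$

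The matrix $H$ is always real, and the minimum is over real factors. It is attained because the sublevel sets in $K$ are compact. The letter $C$ denotes universal constants.

**Sketches.** We use row-major vectorization. A *sketch of $H$* is a centered, circularly symmetric complex Gaussian $m\times n$ matrix $S$ with $\mathbb E[\operatorname{vec}(S)\operatorname{vec}(S)^*]=H$. For a pair $X=(L,R)$ of Hermitian positive definite matrices, set

$$K_X=L\otimes R^\top,\qquad V(X)=\log\det K_X,\qquad q(X;S)=\operatorname{tr}(S^*L^{-1}SR^{-1}).$$

Then

$$F(X):=V(X)+\mathbb E\,q(X;S)=\mathrm D_{\ell d}(H,K_X)+\log\det H+N.$$

Let $X_*$ be an optimal real pair, with values $V_*$ and $F_*$. Optimality under scalar multiplication gives $\mathbb E\,q(X_*;S)=N$, so $F_*=V_*+N$.

**Distances.** Let $e^{x_i}$ be the eigenvalues of $B^{-1}A$. We use

$$d_1(A,B)=\sum_i|x_i|,\qquad \delta_{\mathrm S}^2(A,B)=\log\det\frac{A+B}2-\frac12\log\det(AB)=\sum_i\log\cosh\frac{x_i}2.$$

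The first is a metric (Bhatia, 2003), and the second is the S-divergence (Sra, 2016). For pairs, put

$$\operatorname{dist}(X,X')=n\,d_1(L,L')+m\,d_1(R,R'),\qquad \rho(X)=d_1(K_X,K_{X_*}).$$

Note that $|V(X)-V_*|\le\rho(X)$. The *speed* of a curve of pairs is $n\|L^{-1/2}\dot LL^{-1/2}\|_1+m\|R^{-1/2}\dot RR^{-1/2}\|_1$, where $\|\cdot\|_1$ is the trace norm.

## 2 RELATED WORK

The LogDet-nearest Kronecker product is the target of KL-Shampoo (Lin et al., 2025) and FISMO (Xu et al., 2026). Hoff et al. (2022) study it as a summary of an arbitrary covariance. With repeated access to the data, it is computed by the flip-flop iteration (Dutilleul, 1999). Anonymous (2027) and Parshakova et al. (2026) apply alternating minimization to a local problem at each step.

The closest statistical result is due to Franks et al. (2021). For square matrices, they obtain bounds free of condition numbers from polylogarithmically many samples, assuming that the covariance is exactly a Kronecker product. Their conclusions include spectral accuracy, which we do not claim. The finite-sample theory of Liu et al. (2026) also assumes an exact Kronecker model. For arbitrary quantum channels, Lancien & Winter (2017) obtain uniform approximations from random Kraus operators, whose number is at least linear in the dimension. We know of no earlier guarantee for arbitrary $H$ with a sample size free of both dimension and condition number.

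Several of our tools are borrowed. Gaussian sketches of gradient histories appear in Luo et al. (2016), and geodesic convexity of Kronecker likelihoods in Wiesel (2012). We use leave-one-out stability (Bousquet & Elisseeff, 2002) and random perturbation of the objective (Kalai & Vempala, 2005). Lemma 3.5 uses the Beurling–Deny positivity argument for matrices (Albeverio & Høegh-Krohn, 1977) and an analogue of the landscape function of Filoche & Mayboroda (2012). Lemma 3.3 uses integration by parts as in Haagerup & Thorbjørnsen (2005), and is an analytic relative of Flanders' (1962) lemma on matrices of maximal rank. Lemma A.3 is a mixture argument in the style of Zhang (2006). The lower bound uses the exterior-algebra matrices with which Derksen & Makam (2016) separate commutative from noncommutative rank.

## 3 GLOBAL LOGDET FITTING VIA GAUSSIAN SKETCHES

### 3.1 GREEDY FITTING AND THE GLOBAL OPTIMUM

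The LogDet-based fully coupled rule of Anonymous (2027, Eq. 9) is

$$L_t=L_{t-1}+\tfrac1nG_tR_{t-1}^{-1}G_t^\top,\qquad R_t=\tfrac1m\operatorname{tr}(L_{t-1}L_t^{-1})\,R_{t-1}+\tfrac1mG_t^\top L_t^{-1}G_t.$$

The partially coupled rule (their Eq. 8) omits $R_{t-1}^{-1}$ from the first update.

**Proposition 3.1 (Unbounded greedy error).** *Let $m=n=2$, $L_0=R_0=I$ and $\zeta=1$. For $G_1=\sqrt\kappa\,e_1e_1^\top$ and $G_2=\sqrt\kappa\,e_2e_1^\top$, we have $\Delta(H_2)=0$, but both rules give $\mathrm D_{\ell d}(H_2,L_2\otimes R_2)\ge\log(\kappa/8)-1$.*

*Proof.* Here $H_2=I\otimes\operatorname{diag}(1+\kappa,1)$, and all factors stay diagonal. Each step changes one entry of $L$, so the coefficient of $R_{t-1}$ is at least $1/2$. Hence $(L_2)_{11}(R_2)_{22}\ge\kappa/8$, while the corresponding entry of $H_2$ is $1$. This entry contributes at least $\log(\kappa/8)-1$, and the other contributions are nonnegative. ∎

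### 3.2 SKETCHING FULL-MATRIX ADAGRAD

Initialize matrices $S_i$ with independent complex Gaussian entries of variance $\zeta$. When $G_t$ arrives, set

$$S_i\leftarrow S_i+\xi_{it}G_t,\tag{1}$$

with independent standard complex Gaussian scalars $\xi_{it}$. For any fixed gradient sequence, the results are independent sketches of $H_T$.

**Theorem 3.2 (Near-optimal factors from few sketches).** *Let $m\le n$ and $\varepsilon,\delta\in(0,1]$. There is a randomized decoder that, for every $H\succ0$, maps at most*

$$C\,\frac nm\cdot\frac{\log^2(2/\delta)}{\varepsilon^2}$$

*independent sketches of $H$ to real factors $\hat L,\hat R\succ0$ with*

$$\mathbb E\,\frac{\mathrm D_{\ell d}(H,\hat L\otimes\hat R)}{mn}\le(1+\varepsilon)\Delta(H)+\varepsilon+\delta.$$

*In particular, (1) achieves this for $H_T$ in one pass, storing $O\big((m^2+n^2)\,\varepsilon^{-2}\log^2(2/\delta)\big)$ numbers.*

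The normalized divergence is never below $\Delta(H)$, so Markov's inequality applies to the excess.

### 3.3 THE DECODER

By Lemma A.1, it suffices to produce Hermitian factors when $1/2\le m/n\le2$. We assume this shape throughout the upper bound. Fix $\alpha,\theta\in(0,1/72]$, which will be proportional to $\varepsilon$ and $\delta$. Set

$$p=1+\lceil\log_2(1/\theta)\rceil,\quad \beta=\frac\theta{2p},\quad \nu=\frac{(1+\theta)(m+n)}\beta,\quad \tau=\log\Big(1+\frac1\beta\Big),\quad k=\Big\lceil\frac{p\tau}{\alpha^2}\Big\rceil.$$

Note that $k\ge72$. The decoder uses sketches $S_1,\dots,S_{k+24}$. For a pair $X$ and a matrix $S$, write

$$Y=(m+n)^{-1/2}L^{-1/2}SR^{-1/2},\qquad \psi(X;S)=\log\det(I+\beta YY^*).$$

The term $\nu\psi$ is a matrix Student-$t$ version of the Gaussian loss $q$.

#### 3.3.1 A randomly tilted fit

**Anchor.** Choose $X_0=(L_0,R_0)$ to minimize $V(X)+\frac1{24}\sum_{i>k}q(X;S_i)$ to within an additive $N$. The infimum is finite almost surely by Lemma A.3. Define

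$$\Omega(X)=2n\,\delta_{\mathrm S}^2(L,L_0)+2m\,\delta_{\mathrm S}^2(R,R_0),\qquad U(X)=n\log\det(L_0^{-1}L)-m\log\det(R_0^{-1}R).$$

**Objective.** Given $w\in[0,1]^k$, put $w_i=1$ for $i>k$, $W=\sum_{i\le k+24}w_i$ and $\pi_i=w_i/W$. For $|s|\le\alpha$, let $X_{s,w}$ minimize

$$J_{s,w}=\hat F_w+2\alpha\Omega+sU,\qquad \hat F_w(X)=V(X)+\nu\sum_{i\le k+24}\pi_i\,\psi(X;S_i).\tag{2}$$

The tilt $sU$ makes one factor slightly cheaper to enlarge than the other.

**Randomization.** Draw $s$ uniformly from $[-\alpha,\alpha]$. Independently, draw i.i.d. weights $w_1,\dots,w_k\in[0,1]$ with

$$\Pr(w_i>t)=(1+t/\beta)^{-1/\tau}\quad(0\le t<1),\qquad \Pr(w_i=1)=1/e.\tag{3}$$

Let $X^{(i)}$ be the minimizer of (2) with $w_i$ replaced by zero. It is independent of $(S_i,w_i)$.

#### 3.3.2 Repair by a coupled update

Let $\omega(x)=1+\theta(1+x/p)^p$. The *repair* of $X$ by $S$ is

$$X^+=\big(L^{1/2}\,\omega(YY^*)\,L^{1/2},\ \ R^{1/2}\,\omega(Y^*Y)\,R^{1/2}\big).\tag{4}$$

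With an affine $\omega$, this would be a fully coupled update with $S$ in place of the gradient. **The decoder outputs the repair of $X^{(1)}$ by $S_1$.**

### 3.4 STABILITY ANALYSIS

Define

$$f(x)=\int_0^x\Big(\frac1{\omega(t)^2}+\frac{\omega'(t)}{\omega(t)}\Big)dt,\qquad \ell(X;S)=V(X)+(m+n)\operatorname{tr}f(YY^*).$$

The loss $q$ grows exponentially with distance. The repair lets us replace it by the Lipschitz loss $\ell$.

**Lemma 3.3 (Repair).** *For a fixed pair $X$ and a sketch $S$,*

$$\mathbb E\,F(X^+)\le\mathbb E\,\ell(X;S)+2\theta N.$$

*Moreover, $V\le\ell\le V+\nu\psi\le V+(1+\theta)q$. Along any curve, $\ell(\cdot\,;S)$ changes at a rate of at most $7p$ times the speed.*

**Lemma 3.4 (Localization).** *Almost surely, (2) has a minimizer for all $(s,w)$. For each fixed $w$, with $\Delta=\Delta(H)$,*

$$\mathbb E\sup_s\big[\rho(X_{s,w})+|U(X_{s,w})|\big]\le CN(1+\Delta),$$

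$$\mathbb E\sup_s\hat F_w(X_{s,w})\le F_*+\theta N+C\alpha N(1+\Delta).$$

**Lemma 3.5 (Influence bound).** *The minimizer $X_{s,w}$ is unique and smooth in $(s,w)$. Let $v_i$ be its speed as $w_i$ varies, and let $\Lambda=-\partial_sU(X_{s,w})$. Then $\Lambda\ge0$ and*

$$\sum_{i\le k}(w_i+\beta)\,v_i\le\frac{12k}W\,\Lambda.$$

*Proof sketch of Theorem 3.2 (full proof in Appendix A.5).* The fit may be very unstable at a particular tilt. However, $\Lambda$ is a derivative in $s$, so its average is $O(N(1+\Delta)/\alpha)$ by Lemma 3.4. Lemma 3.5 shares this total among $k$ sketches, and the law (3) converts it into a leave-one-out bound. The held-out loss thus exceeds the training loss by $O(p\tau N(1+\Delta)/(\alpha k))$. The penalty and tilt cost $O(\alpha N(1+\Delta))$, and our choice of $k$ balances the two terms. ∎

### 3.5 OPTIMALITY OF THE RATE

**Theorem 3.6 (Lower bound).** *For all integers $k\ge1$ and all $\Delta_0>0$, there is an $n$ with the following property. For every decoder using $k$ sketches, some sequence of $n\times n$ gradients, with $\zeta=1$, has $\Delta(H_T)\le\Delta_0$ and*

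$$\mathbb E\,\frac{\mathrm D_{\ell d}(H_T,\hat L\otimes\hat R)}{n^2}\ge\Big(1+\frac1{3\sqrt k}\Big)\Delta_0.$$

The relative term in Theorem 3.2 is therefore necessary: no fixed number of sketches gives a purely additive guarantee.

To compare the two theorems, let $\mathcal M_k(\Delta_0)$ be the minimax expected excess of the normalized divergence over $\Delta(H)$, given $k$ sketches and $\Delta(H)\le\Delta_0$, in the worst square dimension. Take $\delta=\min(1,\Delta_0/\sqrt k)$ and $\varepsilon=C\log(2/\delta)/\sqrt k$ in Theorem 3.2. For $\Delta_0\ge1$ and $k$ above a universal constant,

$$\frac{\Delta_0}{3\sqrt k}\ \le\ \mathcal M_k(\Delta_0)\ \le\ \frac{C\Delta_0}{\sqrt k}\,\log\Big(2+\frac{\sqrt k}{\Delta_0}\Big).$$

### 3.6 COMPUTATIONAL COST

Update (1) takes one scaled addition per sketch and no matrix multiplication. Decoding solves two geodesically convex problems, whose values and gradients involve no $N\times N$ matrix. We work in exact arithmetic and do not bound the number of decoding iterations. The constants in the proof are far too large to guide practice.

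The gradients must be independent of the sketch being decoded. An optimizer that refreshes its preconditioner $j$ times can ensure this by keeping $j$ independent collections of sketches and decoding each once. Our guarantee concerns approximation quality and is not a regret bound.

## 4 CONCLUSION

The global LogDet problem behind coupled Kronecker factoring can be solved in one pass, to any fixed relative and additive accuracy, in memory proportional to the factors. For Gaussian sketches, the optimal relative error is of order $k^{-1/2}$. It remains open whether the last logarithm can be removed, and whether other summaries of the gradients achieve a better rate.

## A APPENDIX

**Contents.** A.1 Reductions. A.2 Repair. A.3 Localization. A.4 Influence bound. A.5 Upper bound. A.6 Lower bound.

### A.1 REDUCTIONS

**Lemma A.1 (Real factors and rectangular shapes).** *(a) Every Hermitian pair can be converted, without knowing $H$, into a real pair with no larger value of $F$. In particular, $F\ge F_*$ on Hermitian pairs. (b) It suffices to prove Theorem 3.2 for aspect ratios in $[1/2,2]$.*

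*Proof.* (a) Let $\#$ be the matrix geometric mean (Bhatia, 2007, Chapter 4). It is symmetric in its arguments, so $L\#\bar L$ and $R\#\bar R$ are real. With $K=K_X$, their Kronecker product is $K\#\bar K$. This matrix has the same determinant as $K$, and

$$(K\#\bar K)^{-1}=K^{-1}\#\bar K^{-1}\preceq\tfrac12(K^{-1}+\bar K^{-1}).$$

Since $H$ is real, $\operatorname{tr}(H\bar K^{-1})=\operatorname{tr}(HK^{-1})$, and the claim follows.

(b) Let $m\le n$ and $b=\lceil n/m\rceil$. Stacking $b$ sketches vertically gives a $bm\times n$ sketch of $I_b\otimes H$. Here $n\le bm\le2n$ and $\Delta(I_b\otimes H)\le\Delta(H)$.

Given real factors $(\tilde L,R)$ for the stacked problem, let $L^{-1}$ be the average of the $b$ diagonal blocks of $\tilde L^{-1}$. The stacked trace term equals $b\operatorname{tr}(H(L\otimes R)^{-1})$. Fischer's inequality and concavity of $\log\det$ give $b\log\det L\le\log\det\tilde L$. So the normalized divergence of $(L,R)$ is at most that of $(\tilde L,R)$. ∎

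A *rescaling* $(L,R)\mapsto(cL,R/c)$, with $c>0$, leaves $K_X$, $q$ and $\psi$ unchanged.

**Lemma A.2 (Rescaling).** *Either of two pairs $X,X'$ can be rescaled so that $\operatorname{dist}(X,X')\le3d_1(K_X,K_{X'})$.*

*Proof.* Let $x_i$ and $y_j$ be the logarithms of the eigenvalues of $L'^{-1}L$ and $R'^{-1}R$. Rescale so that $\sum_jy_j=0$. Then $d:=d_1(K_X,K_{X'})=\sum_{ij}|x_i+y_j|\ge n\sum_i|x_i|$. Also $m\sum_j|y_j|\le d+n\sum_i|x_i|\le2d$. ∎

**Local coordinates.** Around a pair $(L,R)$, we use the coordinates

$$Z=\operatorname{diag}(A,B)\ \longmapsto\ \big(L^{1/2}e^{A}L^{1/2},\ R^{1/2}e^{-B}R^{1/2}\big),\tag{5}$$

where $A,B$ are Hermitian and $\langle Z,Z'\rangle=\operatorname{tr}(ZZ')$. Note the minus sign on $B$. Lines through the origin are geodesics, and velocity $Z$ at the origin has speed $n\|A\|_1+m\|B\|_1$.

### A.2 REPAIR: PROOF OF LEMMA 3.3

**Step 1: An exact identity.** Let $\phi(x)=\int_0^x\omega^{-2}$. Write $\phi[x,y]$ for its divided difference, with $\phi[x,x]=\phi'(x)$. Put $h(x)=\phi(x)/x$ and $\Theta(Y)=h(YY^*)Y$.

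Let $x_a$ and $y_b$ be the eigenvalues of $YY^*$ and $Y^*Y$. In the corresponding eigenbases, the Wirtinger derivative of $\Theta$ in a direction $Y'$ is

$$(\partial\Theta[Y'])_{ab}=\phi[x_a,y_b]\,Y'_{ab}.$$

Indeed, for $h(x)=x^j$ the derivative is $\sum_{i=0}^j(YY^*)^iY'(Y^*Y)^{j-i}$, which has this form. Our $h$ is holomorphic near $[0,\infty)$. The formula therefore extends to it by uniform polynomial approximation on a complex neighborhood of an interval containing the spectrum.

Write $Y=\sum_j\xi_jB_j$, with fixed matrices $B_j$ and independent standard complex Gaussians $\xi_j$. The map $\Theta$ has linear growth and $\partial\Theta$ is bounded. We may thus apply $\mathbb E[\bar\xi_jg]=\mathbb E[\partial g/\partial\xi_j]$ to $g=\operatorname{tr}(B_j^*\Theta(Y))$. Summing over $j$ gives, for an independent copy $Y'$ of $Y$,

$$\mathbb E\operatorname{tr}\phi(YY^*)=\mathbb E\sum_{a,b}\phi[x_a,y_b]\,|Y'_{ab}|^2.\tag{6}$$

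**Step 2: The repaired loss.** Since $\omega$ is positive and convex,

$$\phi[x,y]=\int_0^1\frac{dt}{\omega(tx+(1-t)y)^2}\ge\int_0^1\frac{dt}{(t\omega(x)+(1-t)\omega(y))^2}=\frac1{\omega(x)\omega(y)}.$$

For an independent sketch $S'$, equation (6) then yields

$$\mathbb E\,q(X^+;S')=(m+n)\,\mathbb E\sum_{a,b}\frac{|Y'_{ab}|^2}{\omega(x_a)\omega(y_b)}\le(m+n)\,\mathbb E\operatorname{tr}\phi(YY^*).$$

The matrices $YY^*$ and $Y^*Y$ share their nonzero eigenvalues, so

$$V(X^+)=V(X)+2N\log\omega(0)+(m+n)\sum_a\log\frac{\omega(x_a)}{\omega(0)}.$$

Adding the two terms and using $\log\omega(0)\le\theta$ proves the first claim.

**Step 3: Scalar bounds.** Let $z=\omega-1$, so that $z'=z/(1+x/p)$. Then

$$0\le f'\le\frac1{1+z}+\frac z{1+z}=1,\qquad xf'\le\frac x{1+z}+p.$$

For $x\ge p$, we have $z\ge\theta2^{p-1}(1+x/p)\ge x/p$. Hence $xf'\le2p$ for all $x\ge0$. It follows that $(1+\beta x)f'\le1+\theta$, and integration gives

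$$0\le f(x)\le\frac{1+\theta}\beta\log(1+\beta x)\le(1+\theta)x.$$

This proves the second claim.

In the coordinates (5), the gradient of $\operatorname{tr}f(YY^*)$ is $\operatorname{diag}\big(-YY^*f'(YY^*),\,Y^*Yf'(Y^*Y)\big)$. Its operator norm is at most $2p$. Since $m+n\le3\min(m,n)$, the loss $\ell$ changes at a rate of at most $1+6p\le7p$ times the speed. ∎

### A.3 LOCALIZATION

**Lemma A.3 (Coercivity from 24 sketches).** *Let $\bar q$ be the average of $q$ over 24 independent sketches. There is a random variable $\chi\ge0$ with $\mathbb E\chi\le13N+4N\Delta$ such that, simultaneously for all pairs $X$,*

$$\rho(X)\le2\big(V(X)-V_*\big)+\bar q(X)+\chi.$$

*Proof.* Whitening by $X_*$, we may assume $X_*=(I,I)$. Then $V_*=0$ and $\mathrm D_{\ell d}(H,I)=N\Delta$.

**Step 1: A mixture.** Let $\mu$ be the law of a pair $X'=(L',R')$ for which $(I+L')^{-1}$ and $(I+R')^{-1}$ are independent and uniform on the Hermitian order intervals $(0,I)$. Define

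$$\mathcal I=\int\det\big(I+\tfrac14K_{X'}^{-1}\big)^{24}\,e^{-6\bar q(X')}\,d\mu(X').$$

If the sketches had covariance $I$, the integrand would have mean one. The relative entropy of their actual law with respect to that law is $24N\Delta$. The Donsker–Varadhan inequality $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g$ gives

$$\mathbb E\log(1+\mathcal I)\le24N\Delta+\log2.$$

**Step 2: The mass of an order interval.** Fix $X$ and rescale it so that $\operatorname{dist}(X,X_*)\le3\rho(X)$. The condition $L\preceq L'\preceq2L$ places $(I+L')^{-1}$ in a translate of the order interval $[0,E]$, where $E=L(I+L)^{-1}(I+2L)^{-1}$.

Congruence by $E^{1/2}$ has Jacobian $(\det E)^m$ on Hermitian matrices, so this condition has probability $(\det E)^m$. For scalars $l>0$,

$$\frac l{(1+l)(1+2l)}\ge\tfrac16e^{-|\log l|}.$$

The same argument applies to $R$. Thus $\mathcal B=\{L\preceq L'\preceq2L,\ R\preceq R'\preceq2R\}$ satisfies

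$$\log\mu(\mathcal B)\ge-(m^2+n^2)\log6-m\,d_1(L,I)-n\,d_1(R,I)\ge-5N-6\rho(X),$$

where the last inequality uses $1/2\le m/n\le2$.

**Step 3: Restriction to $\mathcal B$.** On $\mathcal B$ we have $K_X\preceq K_{X'}\preceq4K_X$. Hence $\bar q(X')\le\bar q(X)$ and

$$\log\det\big(I+\tfrac14K_{X'}^{-1}\big)\ge\log\det(I+K_X^{-1})-N\log16\ge\tfrac12\big(\rho(X)-V(X)\big)-N\log16.$$

Since $24\log16+5<72$, we obtain

$$\log\mathcal I\ge6\rho(X)-12V(X)-6\bar q(X)-72N.$$

Take $\chi=12N+\frac16\log(1+\mathcal I)$. ∎

*Proof of Lemma 3.4.*

**Step 1: The anchor.** By its definition, $V(X_0)+\bar q(X_0)\le V_*+\bar q(X_*)+N$. Lemma A.3 shows that $\rho_0:=\rho(X_0)$ is at most $2\bar q(X_*)+2N+\chi$. Hence $\mathbb E\rho_0\le17N+4N\Delta$.

**Step 2: Coercivity of $\hat F_w$.** Put $\lambda=\beta/(m+n)$. For a set $\mathcal S$ of 24 indices, define

$$L'=L+\lambda\sum_{i\in\mathcal S}S_iR^{-1}S_i^*,\qquad g=\log\det(L^{-1}L'),\qquad X'=(L',R).$$

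Subadditivity of $\log\det(I+\cdot)$ on positive semidefinite matrices gives $g\le\sum_{i\in\mathcal S}\psi(X;S_i)$. We also have

$$\sum_{i\in\mathcal S}q(X';S_i)=\frac{\operatorname{tr}(I-L'^{-1}L)}\lambda\le\frac g\lambda,\qquad V(X')-V(X)=d_1(K_X,K_{X'})=ng.$$

Apply Lemma A.3 to $X'$ and use the triangle inequality:

$$\rho(X)\le2\big(V(X)-V_*\big)+\Big(72n+\frac1\lambda\Big)\frac1{24}\sum_{i\in\mathcal S}\psi(X;S_i)+\chi_{\mathcal S}.$$

Here $72n\le1/\lambda\le\nu$.

Since $W\ge24$, every $\pi_i$ is at most $1/24$. Thus $\pi$ is a convex combination of uniform distributions on 24-element sets, with coefficients depending only on $w$. Averaging the last inequality gives

$$\rho(X)\le2\big(\hat F_w(X)-V_*\big)+\chi_w,\qquad\mathbb E\chi_w\le13N+4N\Delta.\tag{7}$$

**Step 3: The penalty.** From $|x|/2-\log2\le\log\cosh(x/2)\le|x|/2$ and $|U(X)|\le\operatorname{dist}(X,X_0)$, we get

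$$\alpha\operatorname{dist}(X,X_0)-6\alpha N\le2\alpha\Omega(X)+sU(X)\le3\alpha\operatorname{dist}(X,X_0).\tag{8}$$

Almost surely, the finitely many $\chi_{\mathcal S}$ are all finite. Then (7) and (8) show that every $J_{s,w}$ has compact sublevel sets, so minimizers exist.

**Step 4: Two comparisons.** Let $X=X_{s,w}$. First compare it with a rescaling of $X_*$ at distance at most $3\rho_0$ from $X_0$. By (8),

$$\hat F_w(X)\le\hat F_w(X_*)+9\alpha\rho_0+6\alpha N.$$

The right side does not depend on $s$, and $\mathbb E\hat F_w(X_*)\le V_*+(1+\theta)N$. This proves the second claim of the lemma. With (7), it also gives the bound on $\rho(X)$.

Next compare $X$ with its own rescaling from Lemma A.2, which has the same value of $\hat F_w$. By (8),

$$|U(X)|\le\operatorname{dist}(X,X_0)\le6N+9\big(\rho(X)+\rho_0\big).$$

This completes the first claim. ∎

### A.4 INFLUENCE BOUND: PROOF OF LEMMA 3.5

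**Step 1: The Hessian.** Use the coordinates (5) at an arbitrary pair. With $D=[\,I,\ \sqrt\beta\,Y\,]$,

$$\psi=\log\det(De^ZD^*)-\operatorname{tr}A.$$

Up to affine terms, this equals

$$\log\det\big(I+\Pi(e^Z-I)\big)=\operatorname{tr}(\Pi Z)+\tfrac12\operatorname{tr}\big(\Pi Z(I-\Pi)Z\big)+O(\|Z\|^3),\tag{9}$$

where $\Pi=D^*(DD^*)^{-1}D$ is an orthogonal projection.

The two S-divergences also have the form (9) up to affine terms, in the variables $A$ and $B$ separately. Their matrices are

$$\Pi_L=(I+L^{-1/2}L_0L^{-1/2})^{-1},\qquad \Pi_R=(I+R^{1/2}R_0^{-1}R^{1/2})^{-1},$$

and both lie strictly between $0$ and $I$. The functions $V$ and $U$ are affine.

The Hessian $\mathcal Q$ of $J_{s,w}$ is therefore positive definite at every base point. So $J_{s,w}$ is strictly geodesically convex and has a unique critical point. Smoothness follows from the implicit function theorem.

**Step 2: $\mathcal Q^{-1}$ preserves the Loewner order.** Let $Z=Z_+-Z_-$ be the decomposition into positive and negative parts. Both parts are block diagonal, and $Z_+Z_-=0$. On $(Z_+,Z_-)$, the Hessian of (9) equals $-\operatorname{tr}(\Pi Z_+\Pi Z_-)\le0$. Thus $\langle\mathcal QZ_+,Z_-\rangle\le0$.

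If $\mathcal QZ\succeq0$, then

$$0\le\langle\mathcal QZ,Z_-\rangle\le-\langle\mathcal QZ_-,Z_-\rangle,$$

which forces $Z_-=0$.

**Step 3: Stationarity.** Now center the coordinates at $X_{s,w}$. The gradient of $U$ is $\Sigma=\operatorname{diag}(nI_m,mI_n)$. The gradient of $\psi(\cdot\,;S_i)$ is $\gamma_i=\operatorname{diag}(-M_i,M_i')$, where

$$M_i=I-(I+\beta Y_iY_i^*)^{-1},\qquad M_i'=I-(I+\beta Y_i^*Y_i)^{-1}.$$

Put $\Gamma_i=\operatorname{diag}(M_i,M_i')$, so that $\pm\gamma_i\preceq\Gamma_i\preceq I$. The stationarity equations are

$$\nu\sum_i\pi_iM_i=n\big[(1+s)I+4\alpha(\Pi_L-\tfrac12I)\big],$$

$$\nu\sum_i\pi_iM_i'=m\big[(1-s)I-4\alpha(\Pi_R-\tfrac12I)\big].$$

Consequently,

$$\nu\sum_i\pi_i\Gamma_i\preceq(1+3\alpha)\Sigma\preceq2\Sigma.\tag{10}$$

**Step 4: Comparing the derivatives.** Let $u=\mathcal Q^{-1}\Sigma$, which is positive semidefinite by Step 2. Differentiating stationarity in $s$ shows that the velocity of the minimizer is $-u$. Hence $\Lambda=\langle u,\Sigma\rangle\ge0$.

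Differentiating in $w_i$ gives the velocity

$$Z_i=-\frac\nu W\,\mathcal Q^{-1}\Big(\gamma_i-\sum_j\pi_j\gamma_j\Big).$$

By Step 2 and (10), $\pm Z_i\preceq W^{-1}\mathcal Q^{-1}(\nu\Gamma_i+2\Sigma)$.

For Hermitian matrices, $\pm A\preceq A'$ implies $\|A\|_1\le\operatorname{tr}A'$, as one sees in an eigenbasis of $A$. Apply this to each block and use the symmetry of $\mathcal Q$:

$$v_i\le\frac1W\big\langle\Sigma,\mathcal Q^{-1}(\nu\Gamma_i+2\Sigma)\big\rangle=\frac1W\langle u,\nu\Gamma_i+2\Sigma\rangle.$$

By (10), $\sum_{i\le k}w_iv_i\le4\Lambda$. Also $\beta\nu\Gamma_i\preceq3(1+\theta)\Sigma$, which gives $\beta v_i\le4\Lambda/W$. Since $W\le2k$,

$$\sum_{i\le k}(w_i+\beta)v_i\le4\Lambda+\frac{4k}W\Lambda\le\frac{12k}W\Lambda.\qquad∎$$

### A.5 UPPER BOUND: PROOF OF THEOREM 3.2

Define $\mathcal E(X)=\mathbb E_S\,\ell(X;S)+2\theta N-F_*$. By Lemmas 3.3 and A.1, $\mathcal E\ge0$, and the expected excess of the decoder over $F_*$ is at most $\mathbb E\,\mathcal E(X^{(1)})$. Write $X=X_{s,w}$ for the fit with all the random weights.

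The number $b$ of indices $i\le k$ with $w_i=1$ is binomial with parameters $k$ and $1/e$. Since $W\ge b+24$,

$$\mathbb E\,W^{-2}\le\mathbb E\frac1{(b+1)(b+2)}\le\frac{e^2}{k^2},\qquad\mathbb E\,W^{-1}\le\frac ek.\tag{11}$$

**Step 1: Symmetrization.** The pairs $X^{(i)}$ have the same law, and $X^{(i)}$ is independent of $(w_i,S_i)$. We have $\pi_i\ge w_i/(k+24)$, $\mathbb Ew_i\ge1/e$ and $k\ge72$. Using $\mathcal E\ge0$, we obtain

$$\tfrac14\,\mathbb E\,\mathcal E(X^{(1)})\le\mathbb E\sum_{i\le k}\pi_i\,\mathcal E(X^{(i)})\le2\theta N+\mathcal T_1+\mathcal T_2,$$

where

$$\mathcal T_1=\mathbb E\sum_{i\le k}\pi_i\big[\ell(X;S_i)-F_*\big],\qquad \mathcal T_2=\mathbb E\sum_{i\le k}\pi_i\,\big|\ell(X^{(i)};S_i)-\ell(X;S_i)\big|.$$

**Step 2: The training term.** Use $\ell\le V+\nu\psi$, and then add and subtract the 24 anchor terms. Each of them satisfies $V+\nu\psi-F_*\ge-\rho(X)-N$. By Lemma 3.4 and (11),

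$$\mathcal T_1\le\mathbb E\Big[\hat F_w(X)-F_*+\frac{24}W\big(\rho(X)+N\big)\Big]\le\theta N+CN(1+\Delta)\Big(\alpha+\frac1k\Big).$$

**Step 3: The stability term.** Let $v_i(t)$ and $W(t)$ be the values of $v_i$ and $W$ when $w_i$ is replaced by $t$. For $t\le w_i$, we have $\pi_i\le1/W(t)$. Lemma 3.3 gives

$$\pi_i\,\big|\ell(X^{(i)};S_i)-\ell(X;S_i)\big|\le7p\int_0^{w_i}\frac{v_i(t)}{W(t)}\,dt.$$

By (3), on $(0,1)$ the tail $\Pr(w_i>t)$ equals $\tau(t+\beta)$ times the density of $w_i$. Integrating over $w_i$ with everything else fixed,

$$\mathbb E_{w_i}\int_0^{w_i}\frac{v_i(t)}{W(t)}\,dt=\int_0^1\Pr(w_i>t)\frac{v_i(t)}{W(t)}\,dt\le\tau\,\mathbb E_{w_i}\frac{(w_i+\beta)v_i}W.$$

Summing over $i$ and applying Lemma 3.5 yields $\mathcal T_2\le84\,p\tau k\,\mathbb E[\Lambda/W^2]$.

Since $s$ is uniform, Lemma 3.4 gives

$$\mathbb E[\Lambda\mid w]=\frac{\mathbb E\big[U(X_{-\alpha,w})-U(X_{\alpha,w})\,\big|\,w\big]}{2\alpha}\le\frac{CN(1+\Delta)}\alpha.$$

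With (11) and $k\ge p\tau/\alpha^2$, we conclude that

$$\mathcal T_2\le\frac{Cp\tau N(1+\Delta)}{\alpha k}\le C\alpha N(1+\Delta).$$

**Step 4: Choice of parameters.** Together, these bounds give $\mathbb E\,\mathcal E(X^{(1)})\le CN\big(\theta+\alpha(1+\Delta)\big)$. Take $\theta=\delta/C'$ and $\alpha=\varepsilon/C'$ with $C'=\max(C,72)$. Then $p$ and $\tau$ are $O(\log(2/\delta))$, so $k=O(\varepsilon^{-2}\log^2(2/\delta))$. Lemma A.1 supplies real factors and all other shapes. ∎

### A.6 LOWER BOUND: PROOF OF THEOREM 3.6

Put $h=2k+1$ and $\gamma=1/(3\sqrt k)$. Let $r=2a+1$ for a large integer $a$ fixed below, and let $n_0=\binom ra$.

For $v\in\mathbb R^r$, let $A(v)$ be the $n_0\times n_0$ matrix of the map $x\mapsto v\wedge x$ from $\bigwedge^a\mathbb R^r$ to $\bigwedge^{a+1}\mathbb R^r$. Counting basis elements gives

$$\sum_{j\le r}A(e_j)A(e_j)^\top=\sum_{j\le r}A(e_j)^\top A(e_j)=(a+1)I_{n_0}.\tag{12}$$

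Also $\|A(v)\|_F^2\le n_0$ for unit $v$. Pad these matrices with zeros to size $n\times n$, and write $\mathcal Av=\operatorname{vec}A(v)$.

Given an $h$-dimensional subspace $\mathcal U\subset\mathbb R^r$, take the gradients $\sqrt\kappa A(v_j)$, where the $v_j$ form an orthonormal basis of $\mathcal U$. With $P_{\mathcal U}$ the orthogonal projection,

$$H_{\mathcal U}=I+\kappa\,\mathcal AP_{\mathcal U}\mathcal A^\top,\qquad 0\le\log\det H_{\mathcal U}\le h\log(1+\kappa n_0).$$

**Step 1: The optimum when $\mathcal U$ is known.** Grade both exterior powers by the number of factors from $\mathcal U$ in the splitting $\mathcal U\oplus\mathcal U^\perp$. For $v\in\mathcal U$, the map $A(v)$ raises the grade by one. Let $Q$ project onto grades at most $k$ in the domain, and let $P$ project onto grades at least $k+2$ in the codomain. Then

$$(I-P)\,A(v)\,(I-Q)=0\qquad(v\in\mathcal U).$$

As $a\to\infty$, grade $j$ occupies a fraction of either space that tends to $\binom hj2^{-h}$. Moreover,

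$$\binom{2k+1}{k+1}2^{-(2k+1)}\ge\frac1{2\sqrt{k+1}}>\gamma.$$

We can therefore fix $a$ so that $\operatorname{rank}P+\operatorname{rank}Q\le(1-\gamma)n_0$.

For $X=(I+\kappa P,\,I+\kappa Q)$, we have $\kappa\,q(X;A(v_j))\le n_0$ and $\operatorname{tr}K_X^{-1}\le n^2$. Hence

$$\Delta(H_{\mathcal U})\le(1-\gamma)\frac{n_0}n\log(1+\kappa)+\frac{hn_0}{n^2}.\tag{13}$$

**Step 2: One direction stays hidden.** Choose $\mathcal U$ uniformly at random. The sketches can be written as $\Xi_i+\sqrt\kappa A(z_i)$. Here $\Xi_i$ is a standard complex Gaussian matrix, and $z_i$ is a standard complex Gaussian in the complexification of $\mathcal U$.

Reveal all the $\Xi_i$ and $z_i$, along with the decoder's random choices. Almost surely, the real and imaginary parts of the $z_i$ span a $2k$-dimensional subspace $\mathcal U_0$. By rotation invariance, $\mathcal U$ is conditionally the sum of $\mathcal U_0$ and a uniform line in $\mathcal U_0^\perp$. So the conditional mean of $P_{\mathcal U}$ is at least $I/r$. The conditional mean of $H_{\mathcal U}$ is then at least

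$$H'=\frac\kappa r\,\mathcal A\mathcal A^\top+P_0\otimes P_0,$$

where $P_0$ projects onto the last $n-n_0$ coordinates.

**Step 3: The cost of covering every direction.** Let $K_1=L_1\otimes L_1$, where

$$L_1=\operatorname{diag}(c_1I_{n_0},\,c_2I_{n-n_0}),\qquad c_1^2=\frac{\kappa(a+1)}{rn},\qquad c_2^2=1-\frac{n_0}n.$$

By (12), both partial traces of $H''=K_1^{-1/2}H'K_1^{-1/2}$ equal $nI$. In the product eigenbasis of any $L\otimes R$, the diagonal entries $p_{ij}\ge0$ of $H''$ thus have all row and column sums equal to $n$. Let $l_i$ and $r_j$ be the eigenvalues of the factors. The inequality $1/x\ge1-\log x$ gives

$$\operatorname{tr}\big(H''(L\otimes R)^{-1}\big)=\sum_{i,j}\frac{p_{ij}}{l_ir_j}\ge n^2-\log\det(L\otimes R).$$

Undoing the whitening, every Kronecker product $K\succ0$ satisfies

$$\operatorname{tr}(H'K^{-1})+\log\det K-n^2\ge\log\det K_1\ge nn_0\Big(\log\frac\kappa{2n}-1\Big),$$

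where we used $(1-x)\log(1-x)\ge-x$.

The decoder's output is fixed given the revealed information. Averaging over $\mathcal U$ therefore gives

$$\mathbb E\,\frac{\mathrm D_{\ell d}(H_{\mathcal U},\hat L\otimes\hat R)}{n^2}\ge\frac{n_0}n\Big(\log\frac\kappa{2n}-1\Big)-\frac{h\log(1+\kappa n_0)}{n^2}.\tag{14}$$

**Step 4: Choice of scale.** Pick $t$ with $(1+\gamma)\Delta_0<t<\Delta_0/(1-\gamma)$, and set $\kappa=e^{tn/n_0}$. As $n\to\infty$, the right side of (13) tends to $(1-\gamma)t<\Delta_0$. The right side of (14) tends to $t>(1+\gamma)\Delta_0$. Neither depends on the decoder. For a sufficiently large $n$, every decoder thus has a subspace $\mathcal U$ on which both claims hold. ∎
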